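# Tight Welfare Bounds for Two-Mood Distributed Learning under Disturbances with Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much average welfare is lost to i.i.d. disturbances by content/discontent learning rules, in which an agent stores one action, one payoff and one of two moods. We take $n\ge4$ agents, payoffs in $[0,1]$, a fixed number of actions and a fixed margin of interdependence. The rules always react to a payoff change of $1/2$, and they accept a new payoff with probability at most $2^{-n}$. For every bound on the tail of the disturbance, we determine the smallest worst-case loss per agent up to constant factors. The tolerance interval of Ramesh, Schmitt and Lygeros, suitably tuned, is optimal among the rules that test payoffs deterministically, but a randomised test can do polynomially better. Under Gaussian tails of scale $\sigma\le 1/n$, the two optimal orders are $(n\sigma)^{2/3}$ and $n\sigma$. Outliers of probability $e^{-n^2}$ already force a constant loss. If acceptance probabilities up to $1/2$ are allowed, the bounds hold with constants that depend on $n$. We also give a counterexample to the stated characterisation of the stochastically stable states of the tolerance interval rule.

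## 1 Introduction

Payoff-based learning lets the components of a large system improve their joint performance without a model and without exchanging messages. A component finds out that the others have changed their behaviour only because its own payoff moves. Disturbances also move the payoff, so a learning rule must decide which changes to ignore.

Freeway traffic shows why this decision is hard. Demand varies a little on most days, and occasionally an incident changes it a great deal. A controller that ignores only small changes is repeatedly unsettled. One that ignores large changes may hold on to an outdated picture of how well it is doing.

Marden, Young and Pao [2] gave a rule with two moods that maximises welfare in undisturbed interdependent games. Ramesh, Schmitt and Lygeros [1] added a tolerance interval to handle disturbances that move each payoff by at most $\rho$. They state that the resulting rule maximises welfare for the most favourable disturbance, and they place its average welfare within $n\rho$ of that maximum. They leave the optimisation of average welfare open. Their estimate depends only on the range of the disturbance, so it gives no information when large disturbances are possible but rare.

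Our contribution is to determine how far rules of this design can be improved. We let the acceptance probability, the experimentation rate and the test applied to the payoff be arbitrary functions, subject to the restrictions of Definition 2.2. For $n\ge 4$ agents, a fixed margin of interdependence and any tail bound, we prove matching upper and lower bounds on the loss of average welfare. The tail defines a curve. The loss of the best deterministic test is of the order of the side of the largest square under this curve, and the interval rule attains it. The loss of the best randomised test is of the order of the area of the largest rectangle, and a new *graded* rule attains it. For rules that accept with probability at most $2^{-n}$, the dependence on $n$ is also tight. The games used for the lower bound show that Theorem 4.2 of [1] is false as stated.

These rules descend from trial and error learning [3, 4]. They are usually analysed through stochastic stability [5], as the experimentation rate tends to zero. Here the best rate is in general positive, and we use renewal estimates instead. Noise is commonly handled by averaging payoffs [6]. The algorithms of [7, 8] combine the dynamics of [2] with growing estimation phases and learn the exact optimum in multi-player bandits, using unbounded memory. The four-mood rule of [9] averages over blocks and quantises the result. These algorithms lie outside our class, although Example 2 finds the optimal block length within it. The impossibility results of [10] concern an agent that deviates from the rule, whereas all our agents follow it. That likelihood ratios limit a finite memory, and that randomisation helps such a memory, are ideas due to Hellman and Cover [11]. We know of no earlier lower bound for these rules in terms of the tail of the disturbance.

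Section 2 defines the games and rules, and Section 3 recalls a renewal formula. Section 4 contains the main theorem, Section 5 applies it, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem Formulation

Let $N=\{1,\dots,n\}$ with $n\ge4$. Each agent has the actions $\{1,\dots,k\}$, where $k\ge2$. The disturbances $w_t$ are i.i.d. on an arbitrary measurable space $\mathbb W$. At the action profile $a$, agent $i$ receives $U_i(a,w)\in[0,1]$. The average welfare is $W(a)=\mathbf E\sum_i U_i(a,w)$. The *loss per agent* of a rule that plays the profiles $a_1,a_2,\dots$ is

$$L=\limsup_{t\to\infty}\frac1{nt}\sum_{j=1}^t\mathbf E\Big[\max_aW(a)-W(a_j)\Big].$$

**Definition 2.1.** Let $0<\gamma\le1/4$, and let $F:(0,1]\to[0,1]$ be non-increasing and not identically zero. A game belongs to $\mathcal G(F,\gamma)$ if there are nominal payoffs $\mu_i(a)\in[0,1]$ with the following properties.

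1. $\mathbf P(|U_i(a,w)-\mu_i(a)|\ge x)\le F(x)$ for all $i$, $a$ and $x$.
2. For every $a$ and every non-empty proper subset $J\subset N$, there are $i\notin J$ and $a'_J$ with $|\mu_i(a'_J,a_{-J})-\mu_i(a)|\ge\gamma$.

The second property is interdependence with margin $\gamma$. As in [1], the effect of the disturbance may depend on the profile.

Agent $i$ has the state $[\bar a_i,\bar u_i,m_i]$. It consists of a baseline action, a baseline payoff and a mood, which is content or discontent. All agents start discontent, and they randomise independently.

**Definition 2.2.** A *two-mood rule* is given by Borel functions $p_i,\eta_i:[0,1]\to(0,1/2]$ and $q_i:[0,1]^2\to[0,1]$, where $q_i(\bar u,u)=1$ whenever $|u-\bar u|\ge1/2$. Each step proceeds as follows.

1. A discontent agent plays a uniformly random action. A content agent *experiments* with probability $\eta_i(\bar u_i)$, choosing uniformly among the actions other than $\bar a_i$. Otherwise it plays $\bar a_i$.
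2. Agent $i$ receives its payoff $u_i$. It *revises* if it is discontent or has experimented. Otherwise it revises with probability $q_i(\bar u_i,u_i)$.
3. An agent that revises adopts its current action and payoff as baselines. It becomes content with probability $p_i(u_i)$ and discontent otherwise. All other agents keep their states.

The rule is *sharp* if every $q_i$ takes only the values $0$ and $1$. It is *slow* if every $p_i$ is at most $2^{-n}$.

We single out two rules. Both use $p_i(u)=\varepsilon^{2-u}$ and $\eta_i\equiv\eta=\varepsilon^c$, with $0<\varepsilon\le1/2$ and $c\ge1$. For $0<\tau<1/2$, their tests are

$$\text{interval rule:}\quad q(\bar u,u)=\mathbf 1\{|u-\bar u|>\tau\},\qquad\quad \text{graded rule:}\quad q(\bar u,u)=\eta^{\max\{0,\,1-|u-\bar u|/\tau\}}.$$

In the graded rule, the resistance to revising falls linearly across the interval.

**Remark 2.1.** The interval rule is the algorithm of [1] applied to halved payoffs, with $(\varepsilon^2,c/2,\tau/2)$ in place of the parameters $(\varepsilon,c,\rho)$ used there. Halving keeps the acceptance probability away from one. Both rules are slow when $\varepsilon\le2^{-n}$.

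## 3 Preliminaries

We use the renewal-reward theorem in the following form [12].

**Theorem 3.1.** *Suppose that, after an almost surely finite delay, the sequence of profiles splits into i.i.d. cycles of finite mean length. Then for every function $f$ of the profile,*

$$\lim_{t\to\infty}\frac1t\sum_{j=1}^t\mathbf Ef(a_j)=\frac{\mathbf E[\text{sum of } f \text{ over a cycle}]}{\mathbf E[\text{length of a cycle}]}.$$

Call a step *active* if some agent revises, and *quiet* otherwise. A quiet step requires all agents to be content. It repeats the previous profile and leaves the state unchanged. For a state $z$ in which all agents are content, let $h(z)>0$ be the probability that the next step is active. An active step that ends in $z$ is followed by $1/h(z)-1$ quiet steps on average.

Logarithms are natural throughout.

## 4 The Welfare Lost to Disturbances

### 4.1 Main Result

The tail enters through the curve

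$$g(x)=\frac{n^2}{n^2+\log(1/F(x))},\qquad 0<x\le1,$$

where $g(x)=0$ if $F(x)=0$. Define

$$\psi=\sup_x\,x\,g(x),\qquad\kappa=\sup_x\,\min\{x,g(x)\}.$$

Then $0<\kappa^2\le\psi\le\kappa\le 1$.

**Theorem 4.1.** *Let $n\ge4$ and $k\ge2$, and let $F$ and $\gamma$ be as in Definition 2.1.*

*(i) There is a slow graded rule with $L\le270\,\gamma^{-1}\psi\log k$ in every game of $\mathcal G(F,\gamma)$. There is a slow interval rule with $L\le270\,\gamma^{-1}\kappa\log k$ in every such game.*

*(ii) Every two-mood rule has $L\ge\alpha\psi$ in some game of $\mathcal G(F,\gamma)$ with $|\mathbb W|\le2$. Every sharp two-mood rule has $L\ge\alpha\kappa$ in some such game. For slow rules, $\alpha>0$ depends only on $k$. For arbitrary two-mood rules, it depends only on $n$ and $k$.*

In both parts the rule may depend on $n$, $k$, $F$ and $\gamma$, but not on the game.

### 4.2 Cycles and Baselines

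Agents may acquire their baselines at different times and at different profiles. The first lemma bounds the advantage that a state can gain in this way. For $J\subseteq N$, let

$$Y_J(t)=\prod_{i\in J}\frac{\mathbf 1\{i\text{ is content}\}}{p_i(\bar u_i)},$$

evaluated after step $t$.

**Lemma 4.2.** *Suppose that every agent revises at step $1$. Let $T$ be a finite stopping time such that step $T$ is active. Suppose that for every $t\ge0$, on the event $t<T$, the number of active steps in $(t,T]$ has conditional mean at most $B$ given the first $t$ steps. Then*

$$\mathbf E\sum_{t<T,\ t\text{ active}}Y_N(t)\le B(2nB)^n.$$

Applying this between visits to the states in which all agents are discontent gives a welfare bound at positive $\varepsilon$.

**Lemma 4.3.** *Consider a game in $\mathcal G(F,\gamma)$. Let all agents use $p(u)=\varepsilon^{2-u}$, $\eta=\varepsilon^{3n}$ and the same test $q$, where $\varepsilon=e^{-\beta}\le k^{-3n}$. Suppose that $0<r\le\gamma/4$ and $\Delta\ge0$ satisfy the following conditions.*

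*(a) $F(r)\le1/(2n)$.*

*(b) $q(\bar u,u)=1$ if $|u-\bar u|>\gamma/4$, and $\max\{\eta,q(\bar u,u)\}\ge\eta\, e^{n\beta(\bar u-u-\Delta)}$ for all $\bar u,u$.*

*(c) $\mathbf E\,q(\bar u,U_i(a,w))\le e^{2n^2}\eta$ whenever $|\bar u-\mu_i(a)|<r$.*

*Then $L\le2r+\Delta+4\psi+11n(\log k)/\beta$.*

### 4.3 Games with a Bait

Put $\ell=\lfloor n/3\rfloor$, so that $\ell\ge n/5$. Split $N$ into groups $I,K,S$ with $|I|=|K|=\ell$. Then $|S|\ge\max\{\ell,2\}$. Let $\mathbf 1$ and $\mathbf 2$ be the profiles in which everyone plays $1$ and $2$, respectively. Let $b$, the *bait*, be the profile in which $I\cup K$ plays $2$ and $S$ plays $1$.

Take a finitely supported law $\nu$ on $[3/4,1]$ with mean $\bar\nu$, a number $v\in[3/4,\bar\nu)$ and a vector $s\in[3/4,1]^I$. In the game $G(\nu,v,s)$, the disturbance $w$ has law $\nu$, and the *high* payoffs are those in Table 1. Every other payoff is *low*: it equals $1/4$ if the number of agents playing $1$ is odd, and $0$ otherwise.

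**Table 1: High payoffs in $G(\nu,v,s)$**

| Agent | High payoffs |
|---|---|
| $i\in I$ | $w$ at $\mathbf 1$; $v$ at $\mathbf 2$; $s_i$ at $b$ |
| $i\in K$ | $1$ at $\mathbf 1$; $1$ whenever $a_i=2$ and not all of $I$ plays $1$ |
| $i\in S$ | $1$ at $\mathbf 1$ and at $\mathbf 2$ |

The inferior profile $\mathbf 2$ has two advantages. The agents in $I$ can pick up the baselines $s$ at the bait and carry them to $\mathbf 2$. The agents in $K$ are rarely unsettled while playing $2$, so they can become content one at a time over about $2^\ell$ steps. The resulting factor $2^{\ell^2}$ is the source of the term $n^2$ in $g$.

A *run* is a maximal sequence of consecutive steps at $\mathbf 1$. A *gap* is the sequence of steps between two consecutive runs.

**Lemma 4.4.** *For every value of $w$ in $[3/4,1]$, the payoffs of $G(\nu,v,s)$ are interdependent with margin $1/4$. Moreover, $W(\mathbf 1)-W(a)\ge\ell(\bar\nu-v)$ for all $a\ne\mathbf 1$. Under any two-mood rule, every agent revises at the first step of every run.*

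The starts of runs are therefore regeneration times. Only finitely many states occur, and every profile has positive probability in each of them. Hence the mean lengths $T_{\rm run}$ and $T_{\rm gap}$ of a run and a gap are finite, and Theorem 3.1 gives

$$L\ge\frac{\bar\nu-v}{5}\cdot\frac{T_{\rm gap}}{T_{\rm gap}+T_{\rm run}}.\tag{1}$$

Extend $s$ by setting $s_i=1$ for $i\notin I$, and define

$$P(s)=\prod_{i\in N}p_i(s_i),\qquad h_v(s)=1-\prod_{i\in N}\big(1-\eta_i(s_i)\big)\prod_{i\in I}\big(1-q_i(s_i,v)\big)\prod_{i\notin I}\big(1-q_i(1,1)\big).$$

Put $h_\nu(s)=\int h_u(s)\,\nu(du)$. When all agents are content with baselines $s$, the next step is active with probability $h_\nu(s)$ at $\mathbf 1$ and $h_v(s)$ at $\mathbf 2$.

Let $d=2^\ell$ for a slow rule and $d=2$ otherwise. In both cases $2\le d\le2^\ell$ and $p_i\le1/d$.

**Lemma 4.5.** *With $H=5(10n)^n$, every two-mood rule satisfies*

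$$T_{\rm run}\le4+H\max_{s'\in(\operatorname{supp}\nu)^I}\frac{P(s')}{h_\nu(s')},\qquad T_{\rm gap}\ge\max\Big\{1,\ k^{-9n}d^{\ell}\,\frac{P(s)}{h_v(s)}\Big\}.$$

These estimates give a lower bound for each prescribed law of the disturbance.

**Lemma 4.6.** *Let $y,\delta>0$. Let $\nu$ be a finitely supported law on $[7/8,1]$ that gives mass at least $\delta$ to $[0,\bar\nu-y]$, and put $\theta=n^2/(n^2+\log(1/\delta))$. Every two-mood rule has $L\ge\alpha_1y\theta$ in some game $G(\nu',v,s)$, where $\nu'$ is either $\nu$ or a point mass. Every sharp rule has $L\ge\alpha_1\min\{y,\theta\}$ in some such game. The constant $\alpha_1>0$ depends only on $k$ for slow rules, and only on $n$ and $k$ in general.*

Lemmas 4.2–4.6 are proved in Appendix A.

### 4.4 Proof of the Main Result

Part (i) follows from Lemma 4.3 with $c=3n$ and the parameters in Table 2. The hypotheses and constants are checked in Appendix B.

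**Table 2: Parameters for the upper bounds**

| Rule | $\beta=\log(1/\varepsilon)$ | $\tau$ | $r$ | $\Delta$ |
|---|---|---|---|---|
| graded | $\gamma n/(24\psi)$ | $\gamma/4$ | $2\psi$ | $0$ |
| interval | $n/(3\kappa)$ | $4\kappa$ | $2\kappa$ | $4\kappa$ |

For part (ii), take $x$ with $F(x)>0$ and put $\delta=F(x)/2$. Let $\nu$ have mass $\delta$ at $1-x/8$ and mass $1-\delta$ at $1$. Take $1$ as the nominal value of the random payoffs. They differ from it with probability $\delta\le F(x)$, and never by more than $x$. Since $F$ is non-increasing, the tail condition holds. By Lemma 4.4, every game in Lemma 4.6 then belongs to $\mathcal G(F,\gamma)$.

Lemma 4.6 applies with $y=x/16$, because $\bar\nu-(1-x/8)=(1-\delta)x/8\ge x/16$. Also $\theta\ge g(x)/2$. Hence every rule loses at least $\alpha_1xg(x)/32$ in some game, and every sharp rule loses at least $\alpha_1\min\{x,g(x)\}/16$. Choosing $x$ to achieve half of the relevant supremum proves (ii) with $\alpha=\alpha_1/64$. ∎

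## 5 Examples

**Example 1 (common tails).** Table 3 gives $\kappa$ and $\psi$ up to absolute constants, with each entry capped at one.

**Table 3: Optimal loss per agent for slow rules, with $k$ and $\gamma$ fixed**

| Disturbance | $F(x)$ | Sharp rules ($\kappa$) | All rules ($\psi$) |
|---|---|---|---|
| bounded | $\mathbf 1\{x\le\rho\}$ | $\rho$ | $\rho$ |
| Gaussian tail | $e^{-x^2/\sigma^2}$ | $(n\sigma)^{2/3}$ | $n\sigma$ |
| exponential tail | $e^{-x/\sigma}$ | $n\sqrt\sigma$ | $n^2\sigma$ |
| rare outliers | $\delta$ | $n^2/\log(1/\delta)$ | $n^2/\log(1/\delta)$ |

The first row shows that no slow two-mood rule improves on the order $n\rho$ given in [1] for the total loss. The next two rows show a polynomial gain from randomising the test. The last row shows that outliers of probability $e^{-n^2}$ cost every slow rule a constant per agent in the worst case.

**Example 2 (averaging payoffs).** Suppose that the agents share a clock, hold each action for $M\ge n^2$ steps, and pass the average payoff to a slow two-mood rule. Consider all games whose expected payoffs are interdependent with margin $\gamma$, with no assumption on the tail. *For fixed $k$ and $\gamma$, the optimal worst-case loss is of order $(n^2/M)^{1/2}$. Among sharp rules it is of order $(n^2/M)^{1/3}$.*

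For the upper bounds, treat a block as one step. Hoeffding's inequality gives the tail $F(x)=\min\{1,2e^{-2Mx^2}\}$, so $g(x)\le2n^2/(n^2+Mx^2)$. Thus $\psi\le n/\sqrt M$ and $\kappa\le(2n^2/M)^{1/3}$, and Theorem 4.1(i) applies.

For the lower bounds, let $w$ be uniform on $\{7/8,1\}$, and let $\nu$ be the law of its block average. If $X$ is binomial with parameters $(M,1/2)$, then

$$\mathbf P\big(X\le M(1/2-t)\big)\ge e^{-C(1+Mt^2)},\qquad0<t\le1/2,$$

for an absolute constant $C$. For $t>1/4$ this follows from $\mathbf P(X=0)=2^{-M}$. For $t\le1/4$, sum the Stirling bound $\mathbf P(X=j)\ge e^{-4M(1/2-j/M)^2}/\sqrt{2M}$ over the $\lceil\sqrt M\rceil$ largest admissible values of $j$. Lemma 4.6 therefore applies with $y=t/8$ and with $\theta$ of order $n^2/(n^2+Mt^2)$. The choices $t=\frac12(n^2/M)^{1/2}$ and $t=\frac12(n^2/M)^{1/3}$ give the two claims.

A small loss $\zeta$ thus takes on the order of $n^2/\zeta^3$ samples per decision with the best deterministic test, and $n^2/\zeta^2$ with the graded test.

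**Example 3 (stochastic stability).** Theorem 4.2 of [1] asserts that, as $\varepsilon\to0$, the interval rule selects a profile that maximises welfare for the most favourable disturbance. Take $\tau=\rho\le1/8$ and $c>2n$. Let $\nu$ have mass $3/4$ at $7/8$ and mass $1/4$ at $7/8-\rho$. Put $v=7/8-\rho/2$, and $s_i=7/8+\rho/2$ for $i\in I$.

The disturbance has range exactly $\rho$, and the margin $1/4$ exceeds $\rho$. After halving the payoffs, the hypotheses of [1] therefore hold. The profile $\mathbf 1$ is the unique maximiser, both for the most favourable disturbance and on average.

In Lemma 4.5, all the numbers $h_\nu(s')$ and $h_v(s)$ equal $h=1-(1-\varepsilon^c)^n$. Furthermore, $P(s')\le\varepsilon^{\ell\rho/2}P(s)$ and $P(s)/h\ge\varepsilon^{2n-c}/n\to\infty$. Hence $T_{\rm run}/T_{\rm gap}\to0$, and the frequency of the maximiser tends to zero.

The proof in [1] assumes, in row 2 of its table of resistances, that baselines not aligned with the current profile can be reached only by an experiment from an aligned state. The bait provides a route with no experiment.

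## 6 Conclusions

We have determined the worst-case welfare loss of two-mood rules for every tail bound, up to constants that do not depend on $n$ when the rule is slow. The interval of [1] is, up to those constants, the best deterministic test. A graded test uses the same state and is optimal in the whole class.

The lower bounds use disturbances whose effect depends on the profile. They do not cover rules with further moods or running estimates, or rules that revert after an unsuccessful experiment. The upper bounds concern long-run averages and give no convergence time. The optimal dependence on $k$ and $\gamma$ remains open, as does the dependence on $n$ for rules that are not slow.

## Appendix A: Proof of Lemmas

**Proof of Lemma 4.2.** For non-empty $J$, let $\Sigma_J$ be the expected sum of $Y_J(t)$ over the active steps $t<T$. Put $\Sigma_\emptyset=B$, and note that $B\ge1$.

Call $t$ a $J$-step if some member of $J$ revises. Step $1$ is a $J$-step, and $Y_J$ changes only at $J$-steps. Charge each active step before $T$ to the latest $J$-step at or before it. The number of steps charged to $t$ is at most the number of active steps in $[t,T)$. This equals the number in $(t,T]$, so

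$$\Sigma_J\le B\ \mathbf E\sum_{J\text{-steps }t\le T}Y_J(t).$$

Condition on everything that precedes the drawing of the moods at step $t$. This includes the set $R$ of revising agents and the event $t\le T$. Each revising agent contributes an independent factor of mean one to $Y_J(t)$. The conditional mean of $Y_J(t)$ is therefore $Y_{J\setminus R}(t-1)$.

The terms with $J\setminus R=\emptyset$ have expected sum at most $B$. If $J\setminus R=J'$ is non-empty, then $t\ge2$, and $Y_{J'}(t-1)$ is the value of $Y_{J'}$ after the preceding active step. Those terms have expected sum at most $\Sigma_{J'}$. Hence

$$\Sigma_J\le B\sum_{J'\subsetneq J}\Sigma_{J'}.$$

Put $\Gamma=2nB$. By induction on $j=|J|$,

$$\Sigma_J\le B^2\big((\Gamma+1)^j-\Gamma^j\big)\le B^2n\,\Gamma^{j-1}(1+1/\Gamma)^n\le B\,\Gamma^j.\qquad∎$$

**Proof of Lemma 4.3.** Let $T$ be the first step after which all agents are discontent. Discontent agents do not use their baselines, so such steps divide the play into i.i.d. cycles. Write $V(a)=\sum_i\mu_i(a)$ and $V^*=\max_aV(a)$.

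*Number of active steps.* Suppose that the set $J$ of discontent agents is non-empty and proper. Apply interdependence at the baseline profile. It gives a content agent $i$ and two choices of actions for $J$ at which the nominal payoffs of $i$ differ by at least $\gamma$. One of these nominal payoffs is at least $\gamma/2$ from $\bar u_i$.

The set $J$ makes that choice with probability at least $k^{-n}$. Independently, by (a), with probability at least $1/2$ the disturbance moves that payoff by less than $\gamma/4$. In this event, either a content agent experiments or agent $i$ revises, by (b). So some content agent revises with probability at least $k^{-n}/2$.

Consider the modified process in which every revision ends in discontent. From any state, it makes all agents discontent within at most $1+2(n-1)k^n\le2nk^n$ active steps on average. It does so with at most $2n^2k^n$ revisions on average. The true process follows it until some revision ends in content. This happens first with probability at most $2n^2k^n\varepsilon\le1/2$, and in that case we start a new attempt from the current state.

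Lemma 4.2 therefore applies with $B=4nk^n$, and

$$B(2nB)^n\le(8n^2k^n)^{n+1}\le k^{6n^2}.$$

Since $h\ge\eta$, we also have $\mathbf ET\le B/\eta<\infty$.

*Quiet steps.* Let all agents be content in the state $z$, with profile $a$ and baselines $\bar u_i$. For each $i$, conditions (a) and (b) give

$$h(z)\ge\max\{\eta,\mathbf Eq(\bar u_i,U_i(a,w))\}\ge\tfrac12\mathbf E\max\{\eta,q(\bar u_i,U_i(a,w))\}\ge\tfrac14\eta\,e^{n\beta(\bar u_i-\mu_i(a)-r-\Delta)}.$$

Choose $i$ with $n(\bar u_i-\mu_i(a))\ge\sum_j\bar u_j-V(a)$. In the state $z$ we have $Y_N=e^{\beta(2n-\sum_j\bar u_j)}$. Since $\eta=e^{-3n\beta}$,

$$\frac{e^{-\beta V(a)}}{h(z)}\le4e^{n\beta(1+r+\Delta)}\,Y_N.$$

Each active step contributes at most one to the sum below, and Lemma 4.2 bounds the contribution of the quiet steps. Thus

$$\mathbf E\sum_{t\le T}e^{-\beta V(a_t)}\le5k^{6n^2}e^{n\beta(1+r+\Delta)}.\tag{2}$$

*Length of a cycle.* With probability at least $k^{-n}/2$, the first step plays a given maximiser of $V$ and every payoff is less than $r$ from its nominal value. All agents then become content with probability at least $e^{\beta(V^*-nr-2n)}$. By (c), the resulting state has $h\le2ne^{2n^2}\eta$. Therefore

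$$\mathbf ET\ge\frac{e^{\beta(V^*+n-nr)}}{4nk^ne^{2n^2}}.\tag{3}$$

*Conclusion.* By (2), (3) and Theorem 3.1, the long-run average of $e^{\beta(V^*-V(a_t))}$ is at most

$$20nk^ne^{2n^2}k^{6n^2}e^{n\beta(2r+\Delta)}\le k^{11n^2}e^{n\beta(2r+\Delta)}.$$

By Jensen's inequality, the long-run average of $(V^*-V(a_t))/n$ is at most $2r+\Delta+11n(\log k)/\beta$.

Finally, $xg(x)\le\psi$ implies

$$F(x)\le e^{-n^2(x/\psi-1)}.\tag{4}$$

So $|U_i(a,w)-\mu_i(a)|$ is stochastically dominated by $\psi(1+Z/n^2)$, where $Z$ is exponential with mean one. Hence $|W(a)-V(a)|\le2n\psi$ for all $a$, and replacing $V$ by $W$ adds at most $4\psi$. ∎

**Proof of Lemma 4.4.** Fix $a$ and a non-empty proper set $J$. Pick $j\in J$ and change its action, to $2$ if it is $1$ and to $1$ otherwise. This reverses the parity that defines the low payoffs.

Suppose that some $i\notin J$ lies in $I\cup S$, or lies in $K$ and does not play $2$. With its action fixed, this agent can receive a high payoff only at $\mathbf 1$, $\mathbf 2$ or $b$. These profiles differ pairwise in at least two coordinates, so at most one of its two payoffs is high. Its payoff therefore changes by at least $1/4$.

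Otherwise every agent outside $J$ lies in $K$ and plays $2$. Then $I\subseteq J$, so $J$ can make the payoff of such an agent either $1$ or low. This proves interdependence.

At $\mathbf 2$, the welfare falls short of $W(\mathbf 1)$ by exactly $\ell(\bar\nu-v)\le\ell/4$. At $b$, the group $S$ loses at least $3\ell/4$, the group $I$ gains at most $\ell/4$, and $K$ is unaffected. At any other profile, $I$ loses at least $\ell/2$ and nobody gains.

For the last claim, note that after any step an agent's baseline action is the action it has just played. Its baseline payoff is a past payoff that lies less than $1/2$ from the one just received. High and low payoffs are at least $1/2$ apart, so a low payoff leaves a low baseline. An agent that plays $1$ at a profile other than $\mathbf 1$ receives a low payoff. At the start of a run, each agent is therefore discontent, or has experimented, or sees a payoff at least $1/2$ above its baseline. In each case it revises. ∎

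**Proof of Lemma 4.5.** Number the steps from the start of a run, and let $T$ be the first step not at $\mathbf 1$. This step is active. At an active step of the run, a revising agent becomes discontent with probability at least $1/2$. It then leaves action $1$ at the next step with probability at least $1/2$. From any point of the run, the expected number of further active steps before $T$ is thus at most $4$. Lemma 4.2 applies with $B=5$.

If an active step of the run leaves all agents content, their baselines are given by some $s'\in(\operatorname{supp}\nu)^I$. The mean number of quiet steps that follow is at most $1/h_\nu(s')=Y_N\,P(s')/h_\nu(s')$. Summing over the active steps gives the bound on $T_{\rm run}$.

Clearly $T_{\rm gap}\ge1$. If $h_v(s)>1/d$, then $d^\ell P(s)/h_v(s)\le d^{\ell+1-n}\le1$, and there is nothing more to prove. So assume $h_v(s)\le1/d$. A content agent with baseline $s_i$, facing the payoff it has at $\mathbf 2$, then avoids both experimenting and revising with probability at least $1-1/d$. A discontent agent stays discontent with probability at least $1-1/d$. Consider the following consecutive events.

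1. All agents become discontent at the first step of the run. This has probability at least $2^{-n}$.

2. During the next $d$ steps, the members of $I$ never all play $1$, and $I\cup S$ stays discontent. Each $i\in K$ stays discontent until a prescribed step $t_i$, at which it plays $2$ and becomes content, and it does not revise afterwards. For each choice of the times, this has probability at least
$$(1-2^{-\ell})^d\,(1-1/d)^{nd}\,k^{-\ell}\prod_{i\in K}p_i(1)\ \ge\ 4^{-n-1}k^{-n}\prod_{i\in K}p_i(1).$$
The $d^\ell$ choices of times give disjoint events.

3. The profile $b$ is played, $I$ becomes content, $S$ stays discontent, and $K$ does not revise. This has probability at least $(2k)^{-n}\prod_{i\in I}p_i(s_i)$.

4. The profile $\mathbf 2$ is played, $S$ becomes content, and nobody else revises. This has probability at least $(2k)^{-n}\prod_{i\in S}p_i(1)$.

The whole sequence has probability at least $2^{-5n-2}k^{-3n}d^\ell P(s)\ge k^{-9n}d^\ell P(s)$. It avoids $\mathbf 1$ after its first step, and it ends with all agents content at $\mathbf 2$ with baselines $s$. Its last step and the quiet steps that follow belong to the gap, and their number has mean $1/h_v(s)$. ∎

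**Proof of Lemma 4.6.** Put $Q=k^{-9n}d^\ell/2$. For a finitely supported law $\lambda$ on $[3/4,1]$, define

$$\Phi(\lambda)=\log\max\Big\{1,\ Q\sup_{s\in[3/4,1]^I}\frac{P(s)}{h_\lambda(s)}\Big\}\ge0.$$

This is finite, because $h_\lambda\ge\eta_i(1)>0$ for $i\in S$. Write $\Phi(v)$ when $\lambda$ is the point mass at $v$.

*Comparing two laws.* Given $v\in[3/4,\bar\lambda)$, choose $s$ so that $P(s)/h_v(s)$ is at least half of its supremum. In $G(\lambda,v,s)$, Lemma 4.5 gives $T_{\rm gap}\ge e^{\Phi(v)}$ and $T_{\rm run}\le4+(H/Q)e^{\Phi(\lambda)}$. By (1),

$$L\ge\frac{\bar\lambda-v}{5\big(5+(H/Q)\,e^{\Phi(\lambda)-\Phi(v)}\big)}.$$

For a slow rule,

$$(H/Q)\,e^{n^2/50}\le10(10n)^nk^{9n}\,2^{-n^2/25}e^{n^2/50},$$

which is bounded in $n$ because $\log2>1/2$. For any other rule, $(H/Q)e^{n^2/50}$ depends only on $n$ and $k$. So there is a constant $\alpha_0>0$, with the dependence claimed for $\alpha_1$, such that

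$$\Phi(\lambda)-\Phi(v)\le n^2/50\quad\Longrightarrow\quad L\ge\alpha_0(\bar\lambda-v)\ \text{ in some game } G(\lambda,v,s).\tag{5}$$

*Chaining.* Suppose that $v\in[3/4,\bar\nu)$ and $\Phi(\nu)-\Phi(v)\le\Lambda$, where $\Lambda\ge0$. Put $j=1+\lfloor50\Lambda/n^2\rfloor$ and $v_i=\bar\nu-i(\bar\nu-v)/j$. Along the sequence $\nu,v_1,\dots,v_j=v$, some consecutive decrease of $\Phi$ is at most $n^2/50$. Applying (5) to that pair gives a game of the required form with

$$L\ge\frac{\alpha_0(\bar\nu-v)}{j}\ge\frac{\alpha_0}{50}\,(\bar\nu-v)\,\frac{n^2}{n^2+\Lambda}.\tag{6}$$

*Arbitrary tests.* Let $\mathbb V$ be the set of atoms of $\nu$ in $[0,\bar\nu-y]$. For every $s$ we have $h_\nu(s)\ge\delta\min_{v\in\mathbb V}h_v(s)$. Therefore $\Phi(\nu)\le\Phi(v)+\log(1/\delta)$ for some $v\in\mathbb V$. Inequality (6) gives $L\ge\alpha_0y\theta/50$.

*Sharp tests.* Fix $s$. If $h_v(s)=1$ for all $v\in\mathbb V$, then $h_\nu(s)\ge\delta$. Since $QP(s)\le d^{\ell-n}\le1$, this gives $QP(s)/h_\nu(s)\le1/\delta$. Otherwise, sharpness implies that some $v\in\mathbb V$ has $q_i(s_i,v)=0$ for all $i\in I$, and then $h_v(s)\le h_\nu(s)$. Taking the supremum over $s$,

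$$\Phi(\nu)\le\max\Big\{\log(1/\delta),\ \max_{v\in\mathbb V}\Phi(v)\Big\}.$$

If $\Phi(\nu)\le\log(1/\delta)$, apply (6) with $v=3/4$ and $\Lambda=\log(1/\delta)$. Since $\bar\nu\ge7/8$, this gives $L\ge\alpha_0\theta/400$. Otherwise (6) applies with some $v\in\mathbb V$ and $\Lambda=0$, and gives $L\ge\alpha_0y/50$. The lemma follows with $\alpha_1=\alpha_0/400$. ∎

## Appendix B: Calculation of the Upper Bounds

Let $\phi=\psi$ for the graded rule and $\phi=\kappa$ for the interval rule. If $\phi\ge\gamma/(270\log k)$, the claimed bound is at least one, and any slow choice of parameters will do. Assume the contrary. Then both rows of Table 2 satisfy $\beta\ge3n\log k$, $r\le\gamma/4$ and $\tau\le\gamma/4$. In particular, both rules are slow, and the first part of condition (b) holds. Note also that $\eta e^{n\beta}\le1$.

*Graded rule.* Here $q(\bar u,u)=\min\{1,\eta e^{\omega|u-\bar u|}\}$, where $\omega=3n\beta/\tau=n^2/(2\psi)$. By (4), $F(2\psi)\le e^{-n^2}$, which gives (a). The second part of (b) holds with $\Delta=0$, because $\omega\ge n\beta$ and $\eta e^{n\beta}\le1$. For (c), the domination following (4) gives

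$$\mathbf Eq\le\eta\,e^{\omega r}\,\mathbf Ee^{\omega\psi(1+Z/n^2)}=2e^{3n^2/2}\eta\le e^{2n^2}\eta.$$

Lemma 4.3 yields $L\le8\psi+264\gamma^{-1}\psi\log k\le270\gamma^{-1}\psi\log k$.

*Interval rule.* Here $\eta=e^{-n^2/\kappa}$. The definition of $\kappa$ forces $g(2\kappa)\le\kappa$, so $F(r)\le e^{n^2}\eta\le e^{-n^2}$. This gives (a).

For the second part of (b), the right-hand side is at most $\eta$ when $\bar u-u\le\tau$. When $\bar u-u>\tau$, we have $q=1\ge\eta e^{n\beta}$.

For (c), a baseline less than $r$ from the nominal payoff can fail the test only if the payoff deviates from its nominal value by more than $\tau-r=r$. This has probability at most $F(r)\le e^{n^2}\eta$.

Since $\psi\le\kappa$, Lemma 4.3 yields $L\le12\kappa+33\kappa\log k\le270\gamma^{-1}\kappa\log k$. ∎
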